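# A short proof of corrected stabilizability conditions for Markov jump linear systems modeling wireless control links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant that receives its control packets through an ergodic finite-state Markov channel is a Markov jump linear system whose mode reaches the controller one step late. Zacchia Lun and D'Innocenzo stated a spectral test for the mean square stability of such a loop, and deduced matrix inequalities claimed to be necessary and sufficient for stabilizability. We prove the spectral test, with process noise and over the real or complex field, from one moment formula and one order bound. The necessity of the inequalities follows by substitution. Their sufficiency is false as printed, as we show with a second-order plant and a three-state channel. We prove the equivalence after adding an identity that the original proof uses but the original statement omits. We also give an equivalent set of linear matrix inequalities.

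## I. INTRODUCTION

Packet losses on a wireless control link tend to come in bursts, and a finite-state Markov channel is a common model for them. The closed loop is then a Markov jump linear system (MJLS, [1]). Because acknowledgements follow transmissions, the controller has to choose its input before it learns the channel state that the packet will meet.

Optimal control of MJLSs with a one-step observation delay was studied by Szajowski and de Koning [2], who also treat stabilizability, and by Matei, Martins and Baras [3], who solve the coupled Riccati equations through linear matrix inequalities (LMIs). For the Markov channel, Zacchia Lun and D'Innocenzo stated a spectral stability test [4, Theorem 1] and, as their main result, a stabilizability criterion [4, Theorem 2]. Their framework was extended to output feedback in [5] and to general dropout compensation in [6]. The proofs in [4] adapt those of [1, Ch. 3], to which [6] also refers for the standard steps. One can instead enlarge the Markov chain and quote [1], as is done for other observation patterns in [7], but this only moves the same steps into the reference.

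We give a short and self-contained proof, and we correct the statement. **The sufficiency part of [4, Theorem 2] cannot be proved as printed, because it is false** (Section V). Under the hypotheses of [4], we prove the spectral test for the second-moment operator and the necessity part as printed. We prove the sufficiency part with one added identity, which the proof in [4] wrongly takes to follow from the other conditions. We also obtain an exact LMI test that needs no such identity. The result of [4] on mode-independent Riccati solutions is not considered.

The proof in [4] passes through five propositions. Ours is one cycle of three implications followed by a substitution, and it saves work in four places.

- Subtracting the second moments of two trajectories removes the noise, so there is no separate noiseless theory.
- A finite telescoping sum and an order bound replace the coupled Lyapunov theorem, whose proof [4] leaves to its references.
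- Dominated convergence replaces the mixing-rate estimates and the theory of Cauchy summable sequences.
- Jensen's inequality replaces the first-moment recursion and the comparison of two spectral radii. No Kronecker representation is needed.

The individual tools are classical. The second-moment operator and the change of variables in the inequalities come from [1], [4]. The view of Lyapunov's theorem as a fact about positive operators goes back to Schneider [8].

**Notation and preliminaries.** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A star denotes the conjugate transpose, $\mathbb I$ the identity matrix, $e_r$ the standard basis vectors, and $\rho$ the spectral radius.

An *array* is a family $\mathbf S=[S_{ij}]_{i,j=1}^N$ of complex $n_x\times n_x$ matrices. For arrays, the word Hermitian and the relations $\succeq$, $\succ$ are meant block by block. All blocks of the array $\mathbf I$ equal $\mathbb I$. A linear map is *positive* if it preserves $\succeq 0$.

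We use two facts from linear algebra. The powers of a matrix tend to zero if and only if its spectral radius is less than one. For $X\succ0$, the relation $\left[\begin{smallmatrix}X&Y\\Y^*&Z\end{smallmatrix}\right]\succeq0$ is equivalent to $Z\succeq Y^*X^{-1}Y$ (Schur complement).

## II. COMMUNICATION CHANNEL MODEL

The channel has state $\theta_k\in\{1,\dots,N\}$. The variable $\nu_k$ equals $1$ if packet $k$ arrives and $0$ otherwise. Given the initial condition and the channel history up to time $k$, with $\theta_k=i$, the next state is $j$ with probability $p_{ij}\ge0$. Given also $\theta_{k+1}=j$, packet $k+1$ arrives with probability $\hat\nu_j\in[0,1]$.

As in [4], the chain is assumed throughout to be *ergodic*: $\Pr(\theta_k=i)$ tends to a limit $\mathbf p_i$ that does not depend on the initial distribution.

## III. CONTROL SCHEME

The plant is
$$x_{k+1}=Ax_k+\nu_kBu_k+w_k,\qquad x_k\in\mathbb F^{n_x},\quad u_k\in\mathbb F^{n_u}.\tag{1}$$
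The vectors $w_k$ are independent, with zero mean and covariance $\Sigma_w\succeq0$. The noise sequence is independent of the initial condition and the channel process taken together. This covers the Gaussian white noise of [4] and the noiseless case.

We consider the feedback laws
$$u_k=K_{\theta_{k-1}\theta_k}\,x_k,\qquad K_{\ell i}\in\mathbb F^{n_u\times n_x}.\tag{2}$$
The gains are *delayed* if $K_{\ell i}=K_\ell$ for all $\ell,i$. Only delayed gains can be implemented. The second index does not lengthen the proof, and it will show what the inequalities of [4] do guarantee.

An *initial condition* is any distribution of $(x_0,\nu_0,\theta_0,\theta_{-1})$ with $\mathbb E\|x_0\|^2<\infty$. The results are the same if only deterministic initial conditions are admitted, since the necessity arguments use only finite mixtures of these.

**Definition 1.** The loop (1), (2) is *mean square stable* if there are $x_e$ and $M_e$ such that $\mathbb E(x_k)\to x_e$ and $\mathbb E(x_kx_k^*)\to M_e$ for every initial condition.

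**Definition 2.** The system (1) is *mean square stabilizable* if some delayed gains make the loop mean square stable.

## IV. STABILIZABILITY ANALYSIS

For given gains, define
$$\begin{aligned}\Phi_{\ell i}(S)&\triangleq\hat\nu_i(A+BK_{\ell i})S(A+BK_{\ell i})^*+(1-\hat\nu_i)ASA^*,\\ \mathcal L_{ij}(\mathbf S)&\triangleq p_{ij}\sum\nolimits_{\ell=1}^N\Phi_{\ell i}(S_{\ell i}).\end{aligned}\tag{3}$$
The maps $\Phi_{\ell i}$ and the operator $\mathcal L=[\mathcal L_{ij}]$ on arrays are positive. For delayed gains, $\mathcal L$ is the operator of [4, eq. (17)].

**Theorem 1.** For an ergodic channel and any gains (2), the following are equivalent:

(a) the loop is mean square stable;

(b) $\rho(\mathcal L)<1$;

(c) $\mathcal L(\mathbf Y)\prec\mathbf Y$ for some array $\mathbf Y\succ0$ with entries in $\mathbb F$.

*Proof:* See Appendix A.

**Remark 1.** For delayed gains, (a)⇔(b) is [4, Theorem 1], which is phrased in terms of the matrix $\boldsymbol\Lambda$ representing $\mathcal L$. The formula [4, eq. (21)] for that matrix has a slip: the term $2\Re((\bar B\bar K_j)\otimes A)$ should read $(\bar B\bar K_j)\otimes A+\bar A\otimes(BK_j)$. For instance, take $N=\hat\nu_1=1$, $A=\mathrm{diag}(0,4)$ and $BK_1=\mathrm{diag}(\tfrac12,-4)$. The loop is stable, but the printed matrix has the eigenvalue $2$.

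We turn to stabilizability. By a *triple* we mean $V=(V_1,V_2,V_3)$ with $V_1\in\mathbb F^{n_x\times n_x}$, $V_2\in\mathbb F^{n_x\times n_u}$, $V_3\in\mathbb F^{n_u\times n_u}$, $V_1\succ0$ and $V_3\succeq0$. Put
$$H_i(V)\triangleq AV_1A^*+\hat\nu_i\left(AV_2B^*+BV_2^*A^*+BV_3B^*\right).$$
The conditions of [4, Theorem 2] ask for triples $V_{ij}$ and matrices $L_i\in\mathbb F^{n_u\times n_x}$ such that, for all $i,j$,
$$p_{ij}\sum\nolimits_{\ell=1}^NH_i(V_{\ell i})\prec V_{1ij},\tag{4a}$$
$$\begin{bmatrix}V_{1ij}&V_{2ij}\\V_{2ij}^*&L_iV_{2ij}\end{bmatrix}\succeq0,\tag{4b}$$
$$V_{3ij}\succeq L_iV_{2ij}.\tag{4c}$$
The sufficiency proof in [4] infers from (4b) that
$$V_{2ij}=V_{1ij}L_i^*\qquad\text{for all }i,j.\tag{5}$$
This inference fails already for the scalars $V_{1ij}=V_{2ij}=1$, $L_i=2$. We therefore include (5) in the statement.

**Theorem 2.** Let the channel be ergodic.

(i) The system (1) is mean square stabilizable if and only if (4) has a solution that satisfies (5). The delayed gains $K_i=L_i$ are then stabilizing.

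(ii) For any solution of (4) alone, the gains $K_{ij}=V_{2ij}^*V_{1ij}^{-1}$, which need not be delayed, make the loop mean square stable.

*Proof:* See Appendix B.

**A convex test.** Conditions (4b), (4c) and (5) are bilinear. They can be avoided by indexing the unknowns by the previous channel state only, as [5] does for the moments of an estimation error. The delay is then built into the unknowns, and $N$ triples suffice instead of $N^2$.

**Theorem 3.** For an ergodic channel, the system (1) is mean square stabilizable if and only if there are triples $U_1,\dots,U_N$, written $U_i=(U_{1i},U_{2i},U_{3i})$, such that for all $i$
$$\sum\nolimits_{\ell=1}^Np_{\ell i}H_i(U_\ell)\prec U_{1i},\qquad\begin{bmatrix}U_{1i}&U_{2i}\\U_{2i}^*&U_{3i}\end{bmatrix}\succeq0.\tag{6}$$
The delayed gains $K_i=U_{2i}^*U_{1i}^{-1}$ are then stabilizing.

*Proof:* See Appendix C.

## V. NUMERICAL EXAMPLE

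We show, in exact arithmetic, that (5) cannot be dropped from Theorem 2(i). Take any $\Sigma_w\succeq0$ and
$$A=\begin{bmatrix}0&1\\4&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad[p_{ij}]=\begin{bmatrix}\frac12&\frac12&0\\0&0&1\\\frac12&\frac12&0\end{bmatrix},\quad(\hat\nu_1,\hat\nu_2,\hat\nu_3)=(1,1,0).$$
The chain is irreducible and $p_{11}>0$, so it is ergodic. States 1 and 2 both deliver the packet, but state 2 announces that the next packet will be lost. They call for different inputs, and a delayed controller cannot tell them apart in time.

**The inequalities (4) are feasible.** Let
$$D=\mathrm{diag}(5,1),\quad v=\begin{bmatrix}1\\-2\end{bmatrix},\quad G_1=\begin{bmatrix}-4&-2\end{bmatrix},\quad G_2=\begin{bmatrix}-4&-4\end{bmatrix},\quad\varepsilon=\tfrac1{250}.$$
Choose $L_i=\begin{bmatrix}-\frac{18}5&-6\end{bmatrix}$ for all $i$, and
$$V_{ij}=\begin{cases}(D,\ DG_j^*,\ G_jDG_j^*)&\text{if }i\in\{1,3\},\ j\in\{1,2\},\\(2vv^*+21\varepsilon\mathbb I,\ 0,\ 0)&\text{if }(i,j)=(2,3),\\(\varepsilon\mathbb I,\ 0,\ 0)&\text{if }p_{ij}=0.\end{cases}$$
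We have $L_iDG_1^*=84=G_1DG_1^*$ and $L_iDG_2^*=96=G_2DG_2^*$. Thus $L_iV_{2ij}=V_{3ij}=V_{2ij}^*V_{1ij}^{-1}V_{2ij}$ for all $i,j$, which gives (4b) and (4c).

Next, $A+BG_1=e_1e_2^*$, $A+BG_2=ve_2^*$ and $Av=-2e_1$. So the sums $\sum_\ell H_i(V_{\ell i})$ for $i=1,2,3$ are, respectively,
$$2e_1e_1^*+\varepsilon AA^*,\qquad2vv^*+\varepsilon AA^*,\qquad8e_1e_1^*+23\varepsilon AA^*.$$
The matrix $AA^*$ is positive definite with trace $21$, so $AA^*\prec21\,\mathbb I$. Hence the second sum is $\prec V_{1,23}$. Since $23\cdot21\,\varepsilon<2$, the first and third sums are $\prec8e_1e_1^*+2\,\mathbb I=2D$. This proves (4a) when $p_{ij}>0$. When $p_{ij}=0$ it reads $0\prec\varepsilon\mathbb I$.

**The system is not stabilizable.** Start from $x_0=e_2$ and $\theta_{-1}=1$, and draw $(\theta_0,\nu_0)$ by the channel law. Fix any delayed gains. Denote the components of $x_k$ by $a,b$, and set
$$f_k\triangleq\begin{cases}|b|^2&\text{if }\theta_{k-1}\in\{1,3\},\\2|2a+b|^2&\text{if }\theta_{k-1}=2.\end{cases}$$
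We compute the mean of $f_{k+1}$ given $(x_k,\theta_{k-1})$. The noise $w_k$ is centered and independent, so it only adds a nonnegative term, which we omit.

If $\theta_{k-1}=2$, then $\theta_k=3$ and the packet is lost, so $f_{k+1}=|4a+2b|^2=2f_k$.

Otherwise the packet arrives, and $x_{k+1}$ has components $b$ and $z=4a+2b+u_k$. The value $z$ is fixed before $\theta_k$ is drawn uniformly from $\{1,2\}$. The conditional mean of $f_{k+1}$ is therefore
$$\tfrac12|z|^2+|2b+z|^2=\tfrac32\left|z+\tfrac43b\right|^2+\tfrac43|b|^2\ge\tfrac43f_k.$$
Since $f_0=1$ and $f_k\le10\|x_k\|^2$, every choice of delayed gains gives
$$\mathbb E\|x_k\|^2\ge\tfrac1{10}\left(\tfrac43\right)^k.$$

**Remark 2.** The zero probabilities play no essential role. After a small change of the channel, the strict inequality (4a) still holds, and (4b), (4c) are unaffected. Each outcome $(\theta_k,\nu_k)$ used above keeps at least $\frac9{10}$ of its conditional probability, so $\mathbb E f_{k+1}\ge\frac65\mathbb E f_k$. Hence there are counterexamples with all $p_{ij}$ and $\hat\nu_i$ in $(0,1)$.

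## APPENDIX

### A. Proof of Theorem 1

**Moment formula.** Call an initial condition *regular* if $\Pr(\nu_0=1\mid x_0,\theta_0,\theta_{-1})=\hat\nu_{\theta_0}$. For such a condition, put
$$M^{(k)}_{\ell i}\triangleq\mathbb E\left(x_kx_k^*\mathbf 1_{\{\theta_{k-1}=\ell,\,\theta_k=i\}}\right),\qquad W^{(k)}_{ij}\triangleq\Pr(\theta_k=i)\,p_{ij}\Sigma_w.$$
The blocks of $\mathbf M^{(k)}$ sum to $\mathbb E(x_kx_k^*)$. Given $x_k$, $\theta_{k-1}=\ell$ and $\theta_k=i$, the state is multiplied by $A+BK_{\ell i}$ with probability $\hat\nu_i$, and by $A$ otherwise. Independently, $\theta_{k+1}=j$ with probability $p_{ij}$, and the centered noise $w_k$ is added. Hence $\mathbf M^{(k+1)}=\mathcal L(\mathbf M^{(k)})+\mathbf W^{(k)}$, that is,
$$\mathbf M^{(k)}=\mathcal L^k(\mathbf M^{(0)})+\sum\nolimits_{t=0}^{k-1}\mathcal L^t(\mathbf W^{(k-1-t)}).\tag{7}$$

**Order bound.** Let $\mathbf Y\succ0$. Each Hermitian array $\mathbf S$ satisfies $-\alpha\mathbf Y\preceq\mathbf S\preceq\alpha\mathbf Y$ for some $\alpha>0$. By positivity, $-\alpha\mathcal L^k(\mathbf Y)\preceq\mathcal L^k(\mathbf S)\preceq\alpha\mathcal L^k(\mathbf Y)$. The complex space of arrays has a finite basis of Hermitian arrays, so there is a constant $C_{\mathbf Y}$ such that
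$$\|\mathcal L^k\|\le C_{\mathbf Y}\|\mathcal L^k(\mathbf Y)\|\qquad\text{for all }k.\tag{8}$$

**(a)⇒(b).** Compare two regular initial conditions in which $(\theta_{-1},\theta_0)$ is uniform on all pairs. In the first, $x_0$ is independent of this pair and uniform on the vectors $N\sqrt{n_x}\,e_r$, so that $\mathbf M^{(0)}=\mathbf I$. In the second, $x_0=0$.

By (7), the two values of $\mathbb E(x_kx_k^*)$ differ by the sum of the blocks of $\mathcal L^k(\mathbf I)$. This sum tends to $M_e-M_e=0$. The blocks are positive semidefinite, so $\mathcal L^k(\mathbf I)\to0$. Then $\mathcal L^k\to0$ by (8), which gives (b).

**(b)⇒(c).** Choose $T\ge1$ with $\mathcal L^T(\mathbf I)\prec\mathbf I$, and let $\mathbf Y=\sum_{k=0}^{T-1}\mathcal L^k(\mathbf I)$. Then $\mathbf Y$ has entries in $\mathbb F$, $\mathbf Y\succeq\mathbf I$, and
$$\mathbf Y-\mathcal L(\mathbf Y)=\mathbf I-\mathcal L^T(\mathbf I)\succ0.$$

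**(c)⇒(a).** Choose $c\in(0,1)$ with $\mathcal L(\mathbf Y)\preceq c\mathbf Y$. Then $0\preceq\mathcal L^k(\mathbf Y)\preceq c^k\mathbf Y$, so $\|\mathcal L^k\|=O(c^k)$ by (8).

Every initial condition becomes regular after one step, so we may assume that it is regular. By ergodicity, $\mathbf W^{(k)}\to\mathbf W\triangleq[\mathbf p_ip_{ij}\Sigma_w]$. Dominated convergence in (7) gives
$$\mathbf M^{(k)}\to\sum\nolimits_{t=0}^\infty\mathcal L^t(\mathbf W),$$
and this limit does not depend on the initial condition.

Finally, let $y_k$ be the trajectory with the same initial condition and channel but no noise. The noise is centered and independent of the channel, so $\mathbb E(x_k)=\mathbb E(y_k)$. By (7) with $\Sigma_w=0$, we have $\|\mathbb E(y_k)\|^2\le\mathbb E\|y_k\|^2\to0$. ∎

### B. Proof of Theorem 2

Expanding (3) shows that, for every triple with $V_2=V_1K_{\ell i}^*$,
$$H_i(V)=\Phi_{\ell i}(V_1)+\hat\nu_iB\left(V_3-K_{\ell i}V_1K_{\ell i}^*\right)B^*.\tag{9}$$

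Suppose that the delayed gains $K_i$ are stabilizing, and take $\mathbf Y$ from Theorem 1(c). Set $L_i=K_i$ and $V_{ij}=(Y_{ij},\,Y_{ij}K_i^*,\,K_iY_{ij}K_i^*)$. Then (5) holds, (4c) is an equality, and the Schur complement in (4b) is zero. By (9), inequality (4a) is $\mathcal L(\mathbf Y)\prec\mathbf Y$. This proves necessity in (i).

Conversely, let (4) hold and put $K_{ij}=V_{2ij}^*V_{1ij}^{-1}$. By (4c) and the Schur complement in (4b),
$$V_{3ij}\succeq L_iV_{2ij}\succeq K_{ij}V_{1ij}K_{ij}^*.$$
So (9) and (4a) give $\mathcal L(\mathbf Y)\prec\mathbf Y$ for $\mathbf Y=[V_{1ij}]$, and Theorem 1 yields (ii). If (5) also holds, then $K_{ij}=L_i$, so the gains are delayed. This proves sufficiency in (i). ∎

### C. Proof of Theorem 3

Suppose that the delayed gains $K_i$ are stabilizing, and take $\mathbf Y$ from Theorem 1(c). Set
$$U_{1i}=\sum\nolimits_\ell\Phi_{\ell i}(Y_{\ell i})+\delta\mathbb I,\qquad U_{2i}=U_{1i}K_i^*,\qquad U_{3i}=K_iU_{1i}K_i^*.$$
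The second condition in (6) holds. Since $\mathcal L(\mathbf Y)\prec\mathbf Y$, we have $p_{ij}U_{1i}\preceq Y_{ij}$ for all $i,j$ if $\delta>0$ is small. Then, by (9),
$$\sum\nolimits_\ell p_{\ell i}H_i(U_\ell)=\sum\nolimits_\ell\Phi_{\ell i}(p_{\ell i}U_{1\ell})\preceq\sum\nolimits_\ell\Phi_{\ell i}(Y_{\ell i})\prec U_{1i}.$$

Conversely, let (6) hold and take the delayed gains $K_i=U_{2i}^*U_{1i}^{-1}$. The Schur complement and (9) give $\sum_\ell\Phi_{\ell i}(p_{\ell i}U_{1\ell})\prec U_{1i}$. Put $Y_{\ell i}=p_{\ell i}U_{1\ell}+\delta\mathbb I\succ0$. For small $\delta>0$ we still have $\sum_\ell\Phi_{\ell i}(Y_{\ell i})\preceq U_{1i}$ for all $i$. Hence
$$\mathcal L_{ij}(\mathbf Y)\preceq p_{ij}U_{1i}\prec Y_{ij},$$
and the loop is mean square stable by Theorem 1. ∎
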